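# Tight Inapproximability of Selecting Unit-Size Views in AND View Graphs with Shared Subexpressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data warehouse speeds up its queries by storing some of their subexpressions as materialized views. In an AND view graph, each query has one fixed evaluation plan, and only the stored views remain to be chosen. Gupta and Mumick state that a greedy algorithm achieves 63% of the optimal benefit on such graphs, and they leave the hardness of the problem open. The guarantee is valid when the plans are trees and reading is free. Their cost model also allows plans that are DAGs, and it charges each operator once per query.

In this article, we determine the approximability of that model for views of unit size, with free reading and no updates. With $N$ queries and space for $S$ views, the greedy algorithm removes a fraction of at least $1-(1-1/N)^S\approx S/N$ of the query cost. Suppose that $N^\beta\le S\le N^{\beta'}$ for fixed $0<\beta<\beta'<1$. We prove that it is NP-hard to improve this fraction by any constant factor, even when some $S$ views remove almost all of the cost. For graphs with $n$ nodes and binary operators of unit cost, it is NP-hard to achieve $n^{-1+\varepsilon}$ of the optimal benefit, even with any constant multiple of the allowed space. A single view always achieves $1/n$.

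**Keywords:** Views, View Selection, AND View Graphs, Hardness of Approximation.

## 1 Introduction

The queries posed to a data warehouse often have subexpressions in common. A warehouse can compute some of these in advance and store them as *materialized views*. The *view-selection* problem asks which views to store in a given amount of space. The *benefit* of a selection is the amount by which it reduces the total query cost.

Gupta and Mumick [1] developed a general framework for this problem. One of their two main special cases is the *AND view graph*, in which every view is computed in exactly one way. Their Theorem 3 states that greedy selection achieves $1-1/e$ of the optimal benefit on these graphs. They leave open whether this case is NP-hard, and how well general AND-OR view graphs can be approximated. NP-hardness has since been shown by a reduction from knapsack [2], which uses views of different sizes and gives no constant approximation gap.

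We study the problem in the cost model of [1, Definition 4]. A query is evaluated by a directed acyclic graph, and it pays once for each operator in that graph. It may need the same subexpression along several paths. That subexpression is then saved only if the selected views block all of the paths. A small example shows that the 63% guarantee fails in this situation.

Our main result is that no polynomial-time algorithm can restore the guarantee unless P = NP. All of the following statements concern views of unit size, operators of unit cost, free reading and no updates.

- The greedy algorithm has the asymptotically best possible ratio when $S$ lies between $N^\beta$ and $N^{\beta'}$, for fixed $0<\beta<\beta'<1$. That ratio is $S/N$, which is what one gets by storing the answers to the $S$ most expensive of the $N$ queries (Theorems 1 and 2).
- With binary operators and $n$ nodes, it is NP-hard to distinguish between two extremes. Either $S$ views remove almost all of the cost, or no $\lambda S$ views remove more than an $n^{-1+\varepsilon}$ fraction of it. Here $\lambda$ and $\varepsilon$ are arbitrary constants (Theorem 3).
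- On graphs of fixed depth $d$, a factor $\Theta(d)$ of extra space is necessary and sufficient to approximate the query cost within a constant (Theorems 2 and 4).

The guarantee of Theorem 1 holds for all AND-OR view graphs with unit sizes and free reading. Hence the first two statements determine the approximability of that class as well.

**Article Organization.** Section 2 defines the problem, and Section 3 analyzes the greedy algorithm. Section 4 constructs the hard instances, and Section 5 makes their operators binary. Section 6 considers how much extra space removes the hardness. We end with related work and concluding remarks. The lemmas are proved in Appendix A.

## 2 View-Selection Problem Formulation

### 2.1 AND View Graphs

**Definition 1 (AND View Graph)** An *AND view graph* $G$ is a directed acyclic graph. Its sinks are the *base relations*, and its other nodes are the *views*. Each view is computed from all of its children by one operator, which has a cost. Some $N$ of the views are the *queries*. The graph is *binary* if every view has two children. Its *depth* is the largest number of views on a directed path. We write $n$ for the number of nodes. □

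An *AND-OR view graph* may offer several alternative operators for a view, each with its own set of children.

**Definition 2 (Query Cost [1])** Let $M$ be a set of materialized views. A *plan* for a query $q$ is a subgraph rooted at $q$ in which each nonleaf has one operator, together with all children of that operator. Each leaf must be a base relation or a member of $M$. The cost of a plan is the sum of the costs of its operators and the reading costs of its leaves. The *query cost* $Q(q,M)$ is the least cost of a plan. The total query cost is
$$\tau(G,M)=\sum_q f_q\,Q(q,M),$$
where $f_q$ is the frequency of $q$. □

Our lower bounds hold for the following restricted instances.

**Definition 3 (Unit Graph)** A *unit graph* is an AND view graph without updates in which all view sizes, operator costs and query frequencies are 1, and all reading costs are 0. □

We say that a view $u$ is *live* for $q$ under $M$ if some path from $q$ to $u$ has no node in $M$. The endpoints count as nodes of the path.

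**Observation 1** *In a unit graph, $Q(q,M)$ is the number of views that are live for $q$ under $M$.*

Indeed, induction along a path shows that every plan contains the operator of every live view. Conversely, these operators form a plan.

### 2.2 Benefit of a Set of Views

The *benefit* of $M$ is $B(M)=\tau(G,\emptyset)-\tau(G,M)$. In a unit graph it can be computed in polynomial time by Observation 1.

**Problem:** Given a unit graph $G$ and an integer $S$, find a set $M$ of at most $S$ views that maximizes $B(M)$, or equivalently minimizes $\tau(G,M)$.

We also consider algorithms that may select $\lambda S$ views, for a fixed integer $\lambda\ge1$. They are still compared with the best set of $S$ views. The choice $\lambda=2$ covers the extra space allowed to the algorithms for AND view graphs in [1].

## 3 The Greedy Algorithm

For unit sizes, the greedy algorithm of [1] runs for $S$ stages. Each stage adds the view that reduces $\tau$ the most.

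### 3.1 Motivation

Suppose that each query of a unit graph reaches each view by at most one path. Then $B(M)$ counts the paths from queries to views that meet $M$. This is a coverage function, so the greedy algorithm achieves $1-1/e$ [3]. Two paths are enough to break this argument.

**EXAMPLE 1** Let each of $N$ queries have the two children $u$ and $u'$. Let both $u$ and $u'$ have the children $w_1,\dots,w_N$, and let each $w_i$ be computed from base relations. Each query costs $N+3$, and
$$B(\{u\})=B(\{u'\})=B(\{w_i\})=N,\qquad B(\{u,u'\})=N(N+2).$$
For $S=2$, the greedy algorithm selects two queries and has benefit $2(N+3)$. This is about $2/N$ of the optimum. Thus Observation 3 and Theorem 3 of [1] do not hold for all AND view graphs under Definition 4 of that article. □

### 3.2 Performance Guarantee

The following weaker guarantee holds in general.

**Theorem 1** *Consider an AND-OR view graph with $N$ queries, unit view sizes, zero reading costs and no updates. The set $M$ selected in $S$ greedy stages satisfies*
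$$B(M)\ \ge\ \bigl(1-(1-1/N)^S\bigr)\,\tau(G,\emptyset).$$

**Proof:** At every stage, some query accounts for at least $1/N$ of the remaining cost. Materializing it reduces its cost to zero and increases no other cost. The greedy choice is at least as good. Hence each stage multiplies $\tau$ by at most $1-1/N$. ∎

In particular, one view removes at least $1/n$ of the cost. When $S=o(N)$, a run of $\lambda S$ stages removes a fraction of at least $(\lambda-o(1))S/N$. We show next that this cannot be improved.

## 4 A Tight Lower Bound for AND View Graphs

The reduction has two steps. We first build a small *core*. A good selection, if one exists, leaves far fewer input-output pairs of the core connected than is otherwise possible. We then attach many queries above the core and many views below it. Each of them samples the core, and this turns the difference into a gap between almost no benefit and almost full benefit.

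### 4.1 Covers of Partite Hypergraphs

An *$r$-partite hypergraph* $H=(V,E)$ has a given partition $V=V_1\cup\dots\cup V_r$. Each hyperedge is a tuple $h=(v_1,\dots,v_r)$ with $v_j\in V_j$. A *cover* is a set of vertices that meets every hyperedge. We use the following consequence of the gap reduction of Guruswami, Sachdeva and Saket.

**Fact 1 ([4])** *For every fixed $r\ge6$, given an $r$-partite hypergraph and an integer $k$, it is NP-hard to distinguish whether some cover has at most $k$ vertices or every cover has more than $(r/2-1)k$ vertices.*

They prove hardness for every factor below $r/2-1+1/(2r)$. Vertex weights can be removed in the usual way, by rounding them and replicating vertices.

Fix an integer $\lambda\ge1$, and let $r=4\lambda+2$. The two cases become:

- **Yes:** some cover has at most $k$ vertices.
- **No:** every cover has more than $2\lambda k$ vertices.

Let $s=|V|+|E|$. We may assume that $E\ne\emptyset$ and $1\le k\le s$. By adding isolated vertices, we may also assume that $s$ exceeds any given constant. Asymptotic notation refers to $s\to\infty$, with all constants fixed.

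### 4.2 The Core

We would like to represent each hyperedge by a path through its vertices, so that a cover blocks every path. The difficulty is that a path may switch hyperedges at a common vertex. We allow such paths, but arrange that they connect very few pairs. Each node carries a bit string. A path that follows one hyperedge can rewrite the whole string, while a path that switches must leave many bits unchanged.

Let $t=\lceil C\log_2 s\rceil$, where $C\ge8$ is a constant chosen later. Assign a word $\omega_h\in\{0,1\}^t$ to each hyperedge, so that distinct hyperedges receive words at distance at least $t/4$. The words can be chosen greedily in polynomial time. Indeed, by Hoeffding's inequality, each word excludes a fraction of at most $e^{-t/8}\le1/s$ of all words.

Put $J=\{1,\dots,t\}\times\{0,1\}$ and $A_h=\{(i,\omega_h(i)):1\le i\le t\}$. Then
$$|A_{h'}\setminus A_h|\ge t/4\qquad\text{for } h\ne h'. \tag{1}$$

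The bit strings have one block of coordinates for each inner part $V_2,\dots,V_{r-1}$. Define
$$I=\{2,\dots,r-1\}\times J,\qquad Y=\{0,1\}^I,\qquad b=|Y|=2^{2(r-2)t},\qquad S=kb.$$
Note that $b\ge s^C$ and that $b$ is polynomial in $s$. For $h\in E$ and $1\le j<r$, let
$$F_{h,j}=I\cap\Bigl(\bigl(\{j\}\times(J\setminus A_h)\bigr)\cup\bigl(\{j+1\}\times A_h\bigr)\Bigr).$$
For each fixed $h$, the sets $F_{h,1},\dots,F_{h,r-1}$ partition $I$.

**Definition 4 (Core)** The *core* has node set $V\times Y$. For each $h=(v_1,\dots,v_r)\in E$ and each $j<r$, it has an edge from $(v_j,y)$ to $(v_{j+1},y')$ whenever $y$ and $y'$ agree outside $F_{h,j}$. We give this edge the label $h$. An edge may have several labels. □

**Definition 5 (Linked Pair)** A pair $(y,y')\in Y\times Y$ is *linked* under $M$ if the core has a path from $V_1\times\{y\}$ to $V_r\times\{y'\}$ that has no node in $M$. □

Since the sets $F_{h,j}$ partition $I$, every pair is linked under $M=\emptyset$. Put
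$$\alpha=\frac1{64r},\qquad \delta=\tfrac12(4rs)^{-r}.$$

**Lemma 1** *If $U$ is a cover, then at most $rs^2b^{-8\alpha}\cdot b^2$ pairs are linked under $M=U\times Y$.*

**Lemma 2** *In the No case, at least $2\delta b^2$ pairs are linked under every $M$ with $|M|\le\lambda S$.*

The density in Lemma 2 does not depend on $C$. By increasing $C$, we can make the density in Lemma 1 smaller than any fixed power of it.

### 4.3 Attaching the Queries

We need many subsets of $Y$ such that almost all of them meet any given set of density $\delta$, and no element belongs to too many of them. They come from known extractors.

**Lemma 3** *There is a constant $c$, depending only on $\alpha$, with the following property. For every power of two $P\ge b$, one can construct sets $\Gamma(1),\dots,\Gamma(P)\subseteq Y$, in time polynomial in $P$ and $1/\delta$, such that:*

*(a) every $T\subseteq Y$ with $|T|\ge\delta b$ is disjoint from at most $K=b^{1-\alpha}$ of the sets;*

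*(b) every $y\in Y$ belongs to at most $\Delta P/b$ of the sets, where $\Delta=b^{2\alpha}\bigl((\log_2P)/\delta\bigr)^c$.*

**Definition 6 (The Graph $G(N,P)$)** Let $N,P\ge b$ be powers of two that are polynomial in $s$. Add $N$ queries and a set $W$ of $P$ *bottom views* to the core. Use Lemma 3 twice, to obtain a set $\Gamma(q)$ for each query and a set $\Gamma'(w)$ for each $w\in W$. Then add:

- an edge from each query $q$ to every node of $V_1\times\Gamma(q)$;
- an edge to each $w\in W$ from every node of $V_r\times\Gamma'(w)$;
- two base relations, and an edge from every view to both of them.

The result is a unit graph of depth at most $r+2$. □

**Lemma 4** *The following hold in $G(N,P)$ if $C$ exceeds a constant that depends only on $r$, and $s$ is sufficiently large.*

*(a) In the Yes case, there is a set $M$ of at most $S$ core views under which at most $b^{-2\alpha}NP$ pairs $(q,w)$ have $w\in W$ live for $q$.*

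*(b) Suppose that $M=\emptyset$, or that we are in the No case and $|M|\le\lambda S$. Then, for all but at most $|M|+K$ queries $q$, all but at most $|M|+K$ bottom views are live for $q$.*

We call the queries excluded in (b) *exceptional*.

### 4.4 The Lower Bound

**Theorem 2** *Fix an integer $\lambda\ge1$ and constants $\varepsilon>0$ and $0<\beta<\beta'<1$. Consider unit graphs of depth at most $4\lambda+4$ with $n\le N^{1+\varepsilon}$ and $N^\beta\le S\le N^{\beta'}$. It is NP-hard to distinguish between the following cases:*

*(i) some set $M$ of at most $S$ views has $B(M)\ge(1-\varepsilon)\,\tau(G,\emptyset)$;*

*(ii) every set $M$ of at most $\lambda S$ views has $B(M)\le(\lambda+\varepsilon)\dfrac SN\,\tau(G,\emptyset)$.*

**Proof:** Choose a rational $\beta_0$ with $\beta<\beta_0<\beta'$. Let $N$ be the least power of two that is at least $b^{1/\beta_0}$. Let $P$ be the least power of two that is at least $s^2N$. The graph $G=G(N,P)$ can be constructed in polynomial time.

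We have $b\le S\le sb\le b^{1+1/C}$ and $n=O(s^2N)$. Hence the stated restrictions on $S$ and $n$ hold once $C$ and $s$ are large enough.

By Observation 1, each query costs at most $1+sb+P=(1+o(1))P$. Lemma 4(b) with $M=\emptyset$ gives
$$\tau(G,\emptyset)\ge(N-K)(P-K)=(1-o(1))NP. \tag{2}$$

In the Yes case, the set $M$ of Lemma 4(a) satisfies
$$\tau(G,M)\le N(1+sb)+b^{-2\alpha}NP=o(NP).$$
Together with (2), this gives (i).

In the No case, let $|M|\le\lambda S$. An exceptional query saves at most its entire cost. Any other query saves at most its own operator, the core, and $\lambda S+K$ bottom views. Therefore
$$B(M)\le(\lambda S+K)(1+o(1))P+N(1+sb+\lambda S+K).$$
Here $K=o(S)$, and the last term is $O(Nsb)=O(Pb/s)=o(SP)$. Thus $B(M)\le(\lambda+o(1))SP$, and (2) gives (ii). ∎

**Corollary 1** *Fix $\lambda,\varepsilon,\beta,\beta'$ as above. Unless P = NP, no polynomial-time algorithm that selects at most $\lambda S$ views achieves $(\lambda+\varepsilon)S/N$ of the optimal benefit on all sufficiently large unit graphs with $N^\beta\le S\le N^{\beta'}$. The greedy algorithm with $\lambda S$ stages achieves $(\lambda-o(1))S/N$.*

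**Proof:** Apply Theorem 2 with an $\varepsilon'>0$ such that $(\lambda+\varepsilon)(1-\varepsilon')>\lambda+\varepsilon'$. The benefit of the algorithm's output would distinguish (i) from (ii). The last statement follows from Theorem 1. ∎

The construction also gives a statement about directed graphs alone.

**Corollary 2** *Fix $\lambda\ge1$ and $\varepsilon>0$. Given a directed acyclic graph with $n$ nodes and an integer $S$, it is NP-hard to distinguish whether deleting some $S$ nodes destroys at least a $1-\varepsilon$ fraction of the pairs in its transitive closure, or deleting any $\lambda S$ nodes destroys at most an $n^{-1+\varepsilon}$ fraction.*

**Proof:** Take $G(N,N)$ without its base relations, where $N=b^a$ for an integer $a>\max(2,2/\varepsilon)$. Then $N\le n\le3N$. Only $O(b^2N)$ pairs have an endpoint in the core. Every other pair of distinct nodes in the closure consists of a query and a bottom view. By Lemma 4, there are initially $(1-o(1))N^2$ such pairs. In the Yes case, a suitable deletion leaves $o(N^2)$ pairs. In the No case, only $O(b^2N)$ pairs can be destroyed. ∎

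## 5 Binary AND View Graphs

### 5.1 Motivation

The graphs of Section 4 charge one unit for an operator with many children. It is natural to replace such an operator by a chain of binary operators. Done directly, this does not preserve the gap. The chains that lead to the bottom views can carry most of the cost, and selecting one core view saves its whole chain.

We therefore extend the graph below $W$ in several steps, each with few children per view. The following inequality ensures that almost all of the new views stay live.

**Fact 2 (Loomis and Whitney [6])** *Let $X\subseteq Y^{i+1}$, and let $\pi_j$ delete the $j$th entry of a tuple. Then $|X|^i\le\prod_{j=1}^{i+1}|\pi_j(X)|$.*

### 5.2 The Lower Bound

**Theorem 3** *For every integer $\lambda\ge1$ and every $\varepsilon>0$, there is a $\gamma>0$ such that it is NP-hard to distinguish between the following cases for a binary unit graph $G$ with $n$ nodes:*

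*(i) some set $M$ of at most $S$ views has $B(M)\ge(1-n^{-\gamma})\,\tau(G,\emptyset)$;*

*(ii) every set $M$ of at most $\lambda S$ views has $B(M)\le n^{-1+\varepsilon}\,\tau(G,\emptyset)$.*

**Proof:** Choose an integer $a\ge3$ with $(2a+3)/a^2<\varepsilon$. Let $N=b^{a^2}$ and $P=b^a$. For large $s$, both $sb$ and $\lambda S+K$ are at most $b^2$.

*Construction.* Start with $G(N,P)$, and identify $W$ with $Y^a$. Add a view for each tuple in $Y^i$, for $a<i\le a^2$. Add an edge from $x\in Y^i$ to $x'\in Y^{i+1}$ whenever $x$ is obtained from $x'$ by deleting one entry. Give each new view an edge to both base relations. Call this graph $G_1$.

Next, replace the operator of each view $u$ with $p$ children by a chain of $p-1$ binary operators. The chain starts at $u$ and has $p-2$ new views, which we call the *helpers* of $u$. Call $p-1$ the *weight* of $u$. The resulting binary unit graph is $G$.

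The weights are bounded as follows.

- A query has weight $O(b^2)$.
- The core has total weight $O(b^{a+2})$.
- A tuple in $Y^i$ has weight $O(b)$ if $i<a^2$, and weight 1 if $i=a^2$. Hence all tuples together have weight $O(N)$.

Thus every query costs $O(N)$, and $N\le n=O(b^2N)$.

For a set $M$ of views of $G$, obtain $\widehat M$ by replacing each helper in $M$ by the view that it helps. Then $|\widehat M|\le|M|$. If $u$ is live for $q$ in $G_1$ under $\widehat M$, then $u$ and all its helpers are live for $q$ in $G$ under $M$. Hence
$$Q(q,M)\ \ge\ \text{total weight of the views live for $q$ in $G_1$ under $\widehat M$}. \tag{3}$$
Equality holds if $M$ contains no helper, and in particular for $M=\emptyset$.

*Almost all tuples stay live.* Suppose that $M=\emptyset$, or that we are in the No case and $|M|\le\lambda S$. Apply Lemma 4(b) to the part of $\widehat M$ in $G(N,P)$. At most $b^2$ queries are exceptional. Fix any other query $q$, and let $Z_i$ be the set of tuples in $Y^i$ that are not live for $q$ in $G_1$ under $\widehat M$. Then $|Z_a|\le b^2$.

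Every parent of a tuple in $Z_{i+1}\setminus\widehat M$ lies in $Z_i$. Fact 2 therefore gives
$$|Z_{i+1}|\le|Z_i|^{(i+1)/i}+b^2.$$
The number of levels is constant, so induction yields
$$|Z_i|=O(b^{2i/a})=O(b^{2a})\qquad(a\le i\le a^2). \tag{4}$$
Taking $M=\emptyset$, we obtain in both the Yes and the No case
$$\tau(G,\emptyset)\ge(N-b^2)\bigl(N-O(b^{2a})\bigr)\ge N^2/2. \tag{5}$$

*The No case.* By (3) and (4), a query that is not exceptional saves at most
$$O(b^2)+O(b^{a+2})+O(b)\cdot O(b^{2a})=O(b^{2a+1}).$$
The exceptional queries together save $O(b^2N)$. By (5),
$$\frac{B(M)}{\tau(G,\emptyset)}=O\!\left(\frac{b^{2a+1}}N\right)=O\!\left(\frac{b^{2a+3}}n\right).$$
Since $b\le n^{1/a^2}$, the choice of $a$ gives (ii).

*The Yes case.* Take the set $M$ of Lemma 4(a). Let $\rho_q$ be the fraction of $W$ that is live for $q$. Then $\sum_q\rho_q\le b^{-2\alpha}N$.

A tuple in $Y^i$ is live only if one of its $\binom ia$ subsequences of length $a$ is live. Each such subsequence of a uniformly random tuple is uniform in $W$. Hence an $O(\rho_q)$ fraction of each level is live. Equality in (3) now gives $Q(q,M)=O(b^{a+2}+\rho_qN)$. Summing over the queries,
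$$\tau(G,M)=O(b^{-2\alpha}N^2).$$
By (5) and $n=O(b^{a^2+2})$, statement (i) holds with $\gamma=\alpha/(a^2+2)$. ∎

**Corollary 3** *Fix $\lambda\ge1$ and $\varepsilon>0$, and suppose that P ≠ NP. On binary unit graphs, no polynomial-time algorithm that selects at most $\lambda S$ views achieves $n^{-1+\varepsilon}$ of the optimal benefit. For some $\gamma'>0$ depending on $\lambda$, no such algorithm achieves a query cost within a factor $n^{\gamma'}$ of the optimum.*

**Proof:** For the benefit, apply Theorem 3 with $\varepsilon/2$. For the query cost, apply it with $\varepsilon=1/2$ and take $\gamma'=\gamma/2$. In each case, the algorithm's output would distinguish (i) from (ii). ∎

**Reading Costs.** The lower bounds do not rely on free reading. Suppose that the nodes have arbitrary reading costs in $[0,1]$. Our graphs have two base relations, so each $Q(q,M)$ increases by an amount between 0 and $|M|+2$. Every total cost and benefit above then changes by $O(NS)$. This is $o(SP)$ in Theorem 2 and $O(b^2N)$ in Theorem 3, so both theorems remain valid.

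## 6 View Selection with Extra Space

The depth of the graphs in Theorem 2 grows linearly with $\lambda$. A standard threshold rounding argument shows that this growth is necessary.

**Theorem 4** *Given a unit graph of depth $d$ and an integer $S$, one can find in polynomial time a set $M$ with $|M|\le2dS$ and*
$$\tau(G,M)\le2\min_{|O|\le S}\tau(G,O).$$

**Proof:** Use a nonnegative variable $x_u$ for each view $u$, and a nonnegative variable $z_{q,u}$ for each query $q$ and view $u$. Minimize $\sum_{q,u}z_{q,u}$ subject to
$$\sum_u x_u\le S,\qquad z_{q,q}\ge1-x_q,\qquad z_{q,u'}\ge z_{q,u}-x_{u'},$$
for all queries $q$ and all edges $(u,u')$ between views. For any set $O$ of at most $S$ views, the indicators of $O$ and of the live views form a solution of value $\tau(G,O)$.

Take an optimal solution, and let $M=\{u:x_u\ge1/(2d)\}$. Then $|M|\le2dS$. If $u$ is live for $q$, some path from $q$ to $u$ has at most $d$ views, each with $x$-value below $1/(2d)$. The constraints along this path give $z_{q,u}>1/2$. By Observation 1, $\tau(G,M)$ is at most twice the value of the program. ∎

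Thus, at depth $d$, space $2dS$ suffices to approximate the query cost within a factor 2. For fixed $d\ge8$, Theorem 2 shows that space $(\lfloor d/4\rfloor-1)S$ allows no constant factor, unless P = NP.

## 7 Related Work

Harinarayan, Rajaraman and Ullman [7] introduced greedy view selection with a $1-1/e$ guarantee for data cubes. Gupta and Mumick [1] extended the approach to view graphs. For OR view graphs, the guarantee is optimal by Feige's theorem [8]. Karloff and Mihail [9] proved strong inapproximability of the *query cost* for partial orders, which are OR view graphs. They also considered extra space. In their setting the *benefit* still has a constant-factor approximation. In ours both objectives are hard.

For AND view graphs, the closest earlier result that we know is the NP-hardness theorem of Zinchenko and Ponomaryov [2], which holds for binary operators and comes from knapsack. It is also known in multi-query optimization that benefits need not have diminishing returns. Roy et al. [10] use that property as a heuristic, and Kathuria and Sudarshan [11] prove guarantees under it as an assumption. Example 1 is an instance of this phenomenon. Theorems 2 and 3 determine its cost in the worst case.

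By Observation 1, our problem is a cut problem with a budget. Related problems are studied in [12, 13]. Chuzhoy and Khanna [14] prove strong hardness for directed multicut and sparsest cut, where the instance lists the pairs to be separated. Their labeling schemes also deal with paths that leave their intended routes. In our problem every connected pair of a query and a view counts, so we bound the number of pairs that such paths connect.

Several ingredients of our proofs are borrowed. The sets $A_h$ and their complements form a set-pair system in the sense of Bollobás [15], strengthened by an error-correcting code. The counting step in Lemma 2 is a weak form of a lemma of Katz and Tao [16]. The use of dispersers to reach a gap of $n^{1-\varepsilon}$ follows Zuckerman [17], and ours come from the extractors of Guruswami, Umans and Vadhan [5].

## 8 Concluding Remarks

When a query pays once for a shared subexpression, fixing the evaluation plans does not make view selection easy to approximate. For unit sizes and free reading, AND view graphs have the same asymptotic approximation ratio as general AND-OR view graphs, in the range of $S$ covered by Theorem 2. The greedy algorithm attains that ratio. Table 1 summarizes the results.

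| Unit graphs | Objective | Achievable in polynomial time | NP-hard |
|---|---|---|---|
| $N^\beta\le S\le N^{\beta'}$, space $\lambda S$ | Benefit | $(\lambda-o(1))S/N$ | $(\lambda+\varepsilon)S/N$ |
| Binary | Benefit | $1/n$, with one view | $n^{-1+\varepsilon}$, with space $\lambda S$ |
| Fixed depth $d\ge8$ | Query cost | Factor 2, with space $2dS$ | Any constant factor, with space $(\lfloor d/4\rfloor-1)S$ |

Table 1: Ratios relative to the best set of $S$ views.

Our lower bounds concern constant $\lambda$. We do not determine how much extra space is needed when the depth is unbounded. We also do not determine the exact ratio for views of different sizes, where our lower bounds apply but Theorem 1 does not.

## A Proofs of Lemmas

**Lemma 1** *If $U$ is a cover, then at most $rs^2b^{-8\alpha}\cdot b^2$ pairs are linked under $M=U\times Y$.*

**Proof:** Consider a path that links $(y,y')$, and choose labels $h_1,\dots,h_{r-1}$ for its edges. If all labels were equal to one hyperedge $h$, the path would visit a copy of every vertex of $h$, and so it would meet $M$. Hence $h_{j-1}\ne h_j$ for some $2\le j\le r-1$.

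A coordinate $(j,p)\in I$ can change only on edge $j-1$ or on edge $j$. The first requires $p\in A_{h_{j-1}}$, and the second requires $p\notin A_{h_j}$. Therefore $y$ and $y'$ agree on
$$\{j\}\times(A_{h_j}\setminus A_{h_{j-1}}).$$
By (1), at most a $2^{-t/4}$ fraction of all pairs agree on this set. There are at most $rs^2$ choices of $(j,h_{j-1},h_j)$. Finally, $b\le2^{2rt}$ gives $2^{-t/4}\le b^{-1/(8r)}=b^{-8\alpha}$. ∎

**Lemma 2** *In the No case, at least $2\delta b^2$ pairs are linked under every $M$ with $|M|\le\lambda S$.*

**Proof:** For $y\in Y$, let $M_y=\{v\in V:(v,y)\in M\}$. The average size of $M_y$ is at most $\lambda k$. Hence $|M_y|\le2\lambda k$ for at least half of the strings $y$. For each of these, $M_y$ is not a cover. It follows that, for some hyperedge $h=(v_1,\dots,v_r)$, the set
$$Z=\{y\in Y:(v_j,y)\notin M\text{ for all }j\}$$
has at least $b/(2s)$ elements.

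For $1\le j<r$, a *$j$-class* is a maximal set of strings that agree outside $F_{h,j}$. The $j$-classes partition $Y$ into sets of size $2^{|F_{h,j}|}$.

We prune $Z$ as follows. While some $j$-class has a positive fraction smaller than $1/(4rs)$ of its elements in $Z$, delete those elements from $Z$. Each class is emptied at most once. For each $j$, these steps delete at most $b/(4rs)$ strings in total. The remaining set $Z'$ therefore has at least $b/(4s)$ elements. It also contains at least a $1/(4rs)$ fraction of every class that it meets.

Consider the sequences $y_1,\dots,y_r$ in $Z'$ such that $y_j$ and $y_{j+1}$ lie in the same $j$-class for every $j<r$. Choosing the strings in order, we find that their number is at least
$$\frac b{4s}\prod_{j=1}^{r-1}\frac{2^{|F_{h,j}|}}{4rs}\ \ge\ \frac{b^2}{(4rs)^r}=2\delta b^2.$$
Here we used that the sets $F_{h,j}$ partition $I$. For the same reason, each coordinate can change at only one prescribed step, so a sequence is determined by $(y_1,y_r)$. Each sequence gives a path $(v_1,y_1),\dots,(v_r,y_r)$ with no node in $M$. ∎

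For Lemma 3, we use the following theorem.

**Fact 3 ([5])** *Fix $\alpha\in(0,1)$. For all integers $\nu\ge\kappa\ge1$ and all $\theta\in(0,1/2)$, there is an explicit, polynomial-time computable function*
$$\mathrm{Ext}:\{0,1\}^\nu\times\{0,1\}^\sigma\to\{0,1\}^\mu$$
*with $\sigma=O(\log\nu+\log(1/\theta))$ and $\mu\ge(1-\alpha)\kappa$ that has the following property. If $x$ is uniform on a set of at least $2^\kappa$ strings and the seed $z$ is uniform and independent of $x$, then $\mathrm{Ext}(x,z)$ is within statistical distance $\theta$ of uniform. The implicit constant depends only on $\alpha$.*

**Lemma 3** *There is a constant $c$, depending only on $\alpha$, with the following property. For every power of two $P\ge b$, one can construct sets $\Gamma(1),\dots,\Gamma(P)\subseteq Y$, in time polynomial in $P$ and $1/\delta$, such that: (a) every $T\subseteq Y$ with $|T|\ge\delta b$ is disjoint from at most $K=b^{1-\alpha}$ of the sets; (b) every $y\in Y$ belongs to at most $\Delta P/b$ of the sets, where $\Delta=b^{2\alpha}\bigl((\log_2P)/\delta\bigr)^c$.*

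**Proof:** Let $\ell=\log_2b$. Apply Fact 3 with $\nu=\log_2P$, $\kappa=\lfloor(1-\alpha)\ell\rfloor$ and $\theta=\delta/4$. By truncating the output, we may take $\mu=\lceil(1-\alpha)\kappa\rceil$. Then $0\le\ell-\mu\le2\alpha\ell+1$.

For $x\in\{0,1\}^\nu$, let $\Gamma_0(x)$ consist of all strings in $Y$ whose first $\mu$ bits equal $\mathrm{Ext}(x,z)$ for some seed $z$. Its size is at most $D=2^{\sigma+1}b^{2\alpha}$. Choose $c$, depending only on $\alpha$, so that $\Delta\ge2D/\delta$.

Call $y$ *heavy* if it belongs to more than $\Delta P/b$ of the sets $\Gamma_0(x)$. There are at most $Db/\Delta\le\delta b/2$ heavy strings. Obtain $\Gamma(x)$ by deleting them from $\Gamma_0(x)$. This gives (b).

For (a), let $T'$ be $T$ without its heavy strings. Then $T'$ has density at least $\delta/2$ in $Y$. Hence its $\mu$-bit prefixes have density at least $\delta/2$ in $\{0,1\}^\mu$. If $\Gamma(x)$ is disjoint from $T$, then $\mathrm{Ext}(x,z)$ is never one of these prefixes. Since $\delta/2>\theta$, Fact 3 shows that this happens for fewer than $2^\kappa\le b^{1-\alpha}$ strings $x$. ∎

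**Lemma 4** *The following hold in $G(N,P)$ if $C$ exceeds a constant that depends only on $r$, and $s$ is sufficiently large. (a) In the Yes case, there is a set $M$ of at most $S$ core views under which at most $b^{-2\alpha}NP$ pairs $(q,w)$ have $w\in W$ live for $q$. (b) Suppose that $M=\emptyset$, or that we are in the No case and $|M|\le\lambda S$. Then, for all but at most $|M|+K$ queries $q$, all but at most $|M|+K$ bottom views are live for $q$.*

**Proof:** By construction, $w$ is live for $q$ exactly when $q,w\notin M$ and $\Gamma(q)\times\Gamma'(w)$ contains a linked pair.

(a) Take $M=U\times Y$ for a cover $U$ with $|U|\le k$. Since $N$ and $P$ are polynomial in $s$, their logarithms are at most $s$ for large $s$. Thus both families satisfy Lemma 3(b) with $\Delta_0=b^{2\alpha}(s/\delta)^c$ in place of $\Delta$.

Each linked pair belongs to $\Gamma(q)\times\Gamma'(w)$ for at most $\Delta_0^2NP/b^2$ pairs $(q,w)$. By Lemma 1, the number of pairs with $w$ live for $q$ is at most
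$$rs^2b^{-8\alpha}\Delta_0^2\,NP=rs^2(s/\delta)^{2c}\,b^{-4\alpha}NP.$$
We have $rs^2(s/\delta)^{2c}\le s^{c'}$ for a constant $c'$ that depends only on $r$. If $C\ge c'/(2\alpha)$, then $b\ge s^C$ gives $s^{c'}\le b^{2\alpha}$. This proves (a).

(b) At least $2\delta b^2$ pairs are linked. For $M=\emptyset$ this holds because all pairs are linked, and otherwise it is Lemma 2. Let $T_y$ be the set of strings $y'$ such that $(y,y')$ is linked, and call $y$ *rich* if $|T_y|\ge\delta b$. The strings that are not rich account for at most $\delta b^2$ linked pairs. Hence at least $\delta b$ strings are rich.

By Lemma 3(a), all but at most $|M|+K$ queries $q$ lie outside $M$ and have a rich string $y\in\Gamma(q)$. Fix such a $q$ and $y$. By Lemma 3(a) again, all but at most $|M|+K$ bottom views $w$ lie outside $M$ and have $\Gamma'(w)\cap T_y\ne\emptyset$. Each of these is live for $q$. ∎
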